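# Optimal Block Coordinate Stepsize Schedules for Stochastic Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much block-coordinate stepsizes can achieve when they are optimized over a whole run. For streaming least squares with Gaussian data, and for every Hessian and block partition, we determine the sample complexity of the best predetermined, non-overshooting schedule up to one logarithmic factor. The length of the initial phase is, up to universal constants, the value of a semidefinite program. It is attained by stepsizes of the square-root form that Jiang and Xiao derived heuristically. We then prove that the advantage over scalar stepsizes disappears in high dimension when the eigenbasis is random. For every spectrum, no coordinate-wise schedule, even one tuned to the Hessian, improves the initial phase or the statistical error of the best scalar schedule by more than a universal constant. The bound on the statistical error extends to every algebra of preconditioners of subquadratic dimension. For geometric spectra the leading constants also agree, even if negative stepsizes are allowed.

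**Keywords:** stochastic approximation, block coordinate stepsizes, lower bounds, diagonal preconditioning, random matrices.

## 1 Introduction

We study the stochastic least-squares problem
$$
\underset{x\in\mathbf R^n}{\text{minimize}}\quad F(x):=\tfrac12\mathbf E\big[(\langle a,x\rangle-y)^2\big],
$$
where $a\sim N(0,H)$ with $H\succ0$, and $y-\langle a,x_*\rangle\sim N(0,\sigma^2)$ is independent of $a$. The excess loss is $\frac12\|x-x_*\|_H^2$. At each iteration, stochastic approximation (Robbins and Monro, 1951) draws a fresh sample and steps against the gradient $d_t=(\langle a_t,x_t\rangle-y_t)a_t$.

Much is known about scalar stepsizes. With iterate averaging, the squared error is asymptotically $\sigma^2n/T$ (Polyak and Juditsky, 1992). Step decay brings the last iterate within a logarithm of this value (Ge et al., 2019), and Pan et al. (2022) refine the bound using the spectrum of $H$. More recent work optimizes scalar schedules for power-law models (Li et al., 2026) and for worst-case convex problems (Grimmer and Shen, 2026).

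Methods such as Adam (Kingma and Ba, 2015) use a separate stepsize for each coordinate. Optimal diagonal scalings have been studied as fixed preconditioners for deterministic problems (Qu et al., 2022; Kunstner et al., 2023). Once the scaling varies in time, the iteration matrices no longer commute, and scalar arguments that treat each eigenvector separately break down. We know of no earlier lower bound that matches the performance of such schedules instance by instance.

### 1.1 Optimality of block-coordinate stepsizes

We consider methods of the form
$$
x_{t+1}=x_t-S_td_t,\qquad S_t=\operatorname{diag}(\gamma_{t,1}I_{n_1},\dots,\gamma_{t,m}I_{n_m}).
$$
Jiang and Xiao (2025) minimize the expected distance to $x_*$ after one step. This gives their block-coordinate optimal stepsizes (BCOS),
$$
\frac{\langle x_{t,k}-x_{*,k},\mathbf E_t d_{t,k}\rangle}{\mathbf E_t\|d_{t,k}\|^2}
=\frac{\|x_{t,k}-x_{*,k}\|\,\cos\theta_{t,k}\,\sqrt{\rho_{t,k}}}{\sqrt{\mathbf E_t\|d_{t,k}\|^2}}. \tag{1}
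$$
Here $\theta_{t,k}$ is the angle in the inner product, and $\rho_{t,k}=\|\mathbf E_td_{t,k}\|^2/\mathbf E_t\|d_{t,k}\|^2$ is the signal fraction. They obtain Adam-like methods by replacing the numerator on the right with a tunable schedule. Jiang and Xiao (2026) extend the derivation to matrix preconditioners.

Two questions remain. Is a rule of this form optimal over many steps? And how much can the extra stepsizes gain? Experiments in which Adam deteriorates after a random rotation (Xie et al., 2025) suggest that the gain comes from alignment with the coordinates. They leave open whether better-chosen stepsizes would survive the rotation.

Let $\mathcal S$ be a closed convex cone of positive semidefinite matrices that contains $I$. The main example is the cone of block stepsizes for a given partition. We write $\mathcal S_1$ for scalar stepsizes and $\mathcal S_n$ for coordinate-wise ones. A *schedule* is a deterministic sequence $S_0,\dots,S_{T-1}$. It is *admissible* if $0\preceq S_t\preceq H^{-1}$ for all $t$, so that the mean update never overshoots.

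The *sample complexity* $N_{\mathcal S}(\varepsilon)$ is the least $T$ for which some admissible schedule in $\mathcal S$ guarantees
$$
\mathbf E\|x_T-x_*\|_H^2\le\varepsilon\qquad\text{whenever}\qquad\|x_0-x_*\|_H\le D. \tag{2}
$$
The schedule may depend arbitrarily on $H,\sigma,D$ and $\varepsilon$. We assume throughout that $0<\varepsilon\le D^2/4$.

### 1.2 Contributions and outline

- In Section 2, we define a condition number $\kappa_{\mathcal S}$ by a semidefinite program. We show that its solution is an averaged form of (1), in which all angles vanish and all signal fractions are equal.
- In Section 3, we prove that $N_{\mathcal S}(\varepsilon)$ equals $\kappa_{\mathcal S}\log(D^2/\varepsilon)+\sigma^2n/\varepsilon$ up to a factor $O(\log(1+\kappa_{\mathcal S}))$, for every $H$. For $\sigma=0$ and $\varepsilon=D^2/4$, it lies between $\kappa_{\mathcal S}/9$ and $14\kappa_{\mathcal S}$.
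- In Section 4, we treat a random eigenbasis with an arbitrary spectrum. We determine the statistical term up to a universal constant, and show that scalar stepsizes already attain both it and $\kappa_{\mathcal S_n}$.
- In Section 5, we find the sharp leading constant for geometric spectra, with stepsizes of any sign and size. We also give an explicit hard instance in every dimension.
- Section 6 concludes.

**Generality.** Our lower bounds concern the last iterate under predetermined schedules. They do not cover momentum, or stepsizes that react to the observed samples as those of Adam do. The lower bounds in Sections 3 and 4 also hold for predetermined batch sizes $B_t$, with $T$ replaced by $\sum_tB_t$. The only change in the proofs is that the noise covariance at step $t$ is divided by $B_t$.

### 1.3 Notations

The eigenvalues of $H$ are $h_1\ge\dots\ge h_n$, and $\kappa=h_1/h_n$. We write $\|x\|_H^2=x^THx$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\langle A,B\rangle=\operatorname{Tr}(A^TB)$. The expectation given the first $t$ samples is $\mathbf E_t$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

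## 2 Derivation of the stepsizes

In this section, we set up the error recursion and construct the schedules that we later prove to be nearly optimal.

### 2.1 The error recursion

Let $z_t=H^{1/2}(x_t-x_*)$ and $M_t=H^{1/2}S_tH^{1/2}$. Admissibility means $0\preceq M_t\preceq I$. The Gaussian fourth-moment formula gives
$$
z_{t+1}=(I-M_t)z_t+M_t\zeta_t,\qquad \mathbf E_t\zeta_t=0,\qquad \mathbf E_t[\zeta_t\zeta_t^T]=(\sigma^2+\|z_t\|^2)I+z_tz_t^T. \tag{3}
$$
Along an eigenvector of $M_t$ with eigenvalue $\lambda$, the second moment is multiplied by at least $(1-\lambda)^2+2\lambda^2$. Hence every constant schedule that is stable in mean square is admissible.

Define matrices backward in time by
$$
\Psi_T=I,\qquad \Psi_t=(I-M_t)\Psi_{t+1},\qquad v_t=\|M_t\Psi_{t+1}\|_F=\|\Psi_{t+1}-\Psi_t\|_F .
$$
Then $z_T=\Psi_0^Tz_0+\sum_t\Psi_{t+1}^TM_t\zeta_t$, and the summands are orthogonal in $L^2$. So any schedule of symmetric matrices that achieves (2) satisfies
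$$
\|\Psi_0\|^2\le\frac{\varepsilon}{D^2},\qquad \sigma^2\sum_tv_t^2\le\varepsilon,\qquad \sigma\sum_tv_t\le\sqrt{T\varepsilon}. \tag{4}
$$

### 2.2 The block condition number

Define
$$
\kappa_{\mathcal S}=\min\{\operatorname{Tr}(SH):\ S\in\mathcal S,\ S\succeq H^{-1}\}, \tag{5}
$$
and let $S_*$ be a minimizer. We have $n\le\kappa_{\mathcal S}\le\kappa_{\mathcal S_1}=\operatorname{Tr}H/h_n$. For block stepsizes, the dual program is
$$
\kappa_{\mathcal S}=\max\{\operatorname{Tr}(H^{-1}Z):\ Z\succeq0,\ \operatorname{Tr}Z_{kk}=\operatorname{Tr}H_{kk}\text{ for every block }k\}. \tag{6}
$$
Both programs are strictly feasible, so their values agree and are attained.

For single coordinates, (6) is the max-cut type relaxation for $\bar H^{-1}$, where $\bar H$ is the correlation matrix of the features. By Nesterov (1998), $\kappa_{\mathcal S_n}$ is within a factor $\pi/2$ of $\max_{s\in\{\pm1\}^n}s^T\bar H^{-1}s$. A program equivalent to (5) selects sampling probabilities for randomized coordinate descent in Gower and Richtárik (2015).

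The dual solution connects (5) to BCOS.

**Proposition 1.** *Let $\gamma_k^*$ be the block stepsizes of $S_*$, and let $Z$ solve (6). Let $e=x-x_*$ have distribution $N(0,H^{-1}ZH^{-1})$. Let $d$ be a stochastic gradient at $x$, with conditional mean $g=He$. Then for every block $k$, we have $e_k=\gamma_k^*g_k$ almost surely, and*
$$
\frac{\mathbf E\|g_k\|^2}{\mathbf E\|d_k\|^2}=\rho:=\frac1{\sigma^2+\kappa_{\mathcal S}+2},
\qquad
\frac{\mathbf E\langle e_k,d_k\rangle}{\mathbf E\|d_k\|^2}
=\sqrt\rho\,\sqrt{\frac{\mathbf E\|e_k\|^2}{\mathbf E\|d_k\|^2}}=\rho\,\gamma_k^* .
$$

*Proof.* Complementary slackness gives $(S_*-H^{-1})Z=0$. Since $g\sim N(0,Z)$, it follows that $S_*g=e$ almost surely. Moreover, $\mathbf E\|g_k\|^2=\operatorname{Tr}H_{kk}$ and $\mathbf E\|e\|_H^2=\kappa_{\mathcal S}$. By (3),
$$
\mathbf E[\|d_k\|^2\mid e]=(\sigma^2+\|e\|_H^2)\operatorname{Tr}H_{kk}+2\|g_k\|^2 .
$$
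Taking expectations gives the first identity. Substituting $e_k=\gamma_k^*g_k$ gives the others. ∎

Under this distribution, treating the angle and the signal fraction in (1) as common to all blocks involves no approximation. The distance $\sqrt{\mathbf E\|e_k\|^2}$ is the one factor in the numerator that still depends on the block.

### 2.3 A decay schedule

For a matrix $A$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, let
$$
K_A(u)=\sum_i\lambda_i^2e^{-2u\lambda_i},\qquad L(A)=\int_0^\infty\sqrt{K_A(u)}\,du .
$$
Thus $L(A)$ is the length of the curve $u\mapsto(e^{-u\lambda_i})_i$, and it is unchanged if $A$ is rescaled.

Define *band* $j\ge0$ to be the set of $i$ with $2^{-j-1}<\lambda_i/\lambda_1\le2^{-j}$, and let $\nu_j$ be its size. The triangle inequality, applied over eigenvalues or over bands, gives
$$
L(A)\le n,\qquad L(A)\le2\sum_j\sqrt{\nu_j}\le2\sqrt{n\big(1+\log_2(\lambda_1/\lambda_n)\big)} . \tag{7}
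$$

The next lemma is a variant of the upper bounds of Ge et al. (2019) and Pan et al. (2022). Its proof is in Appendix A.1.

**Lemma 2.** *Let $S\succ0$, $\chi=\operatorname{Tr}(SH)/\lambda_{\min}(SH)$ and $0<\tau\le1/6$. For every $T$, some admissible schedule of multiples of $S$ satisfies*
$$
\mathbf E\|z_T\|^2\le2D^2e^{-\tau^2T/\chi}+(1+13\tau)\frac{\sigma^2L(SH)^2}{T}.
$$
*If $\sigma=0$, the constant schedule $\tau S/\operatorname{Tr}(SH)$ gives $\mathbf E\|z_T\|^2\le2D^2e^{-\tau T/\chi}$.*

## 3 Optimality among all schedules

In this section, we show that varying the relative sizes of the block stepsizes over time can gain at most a logarithmic factor.

**Theorem 3.** *For every $H$ and every cone $\mathcal S$,*
$$
\max\left\{\frac{\kappa_{\mathcal S}}9,\ \frac{\kappa_{\mathcal S}\log(D^2/\varepsilon)}{18\log(1+\kappa_{\mathcal S})},\ \frac{\sigma^2n}{4\varepsilon}\right\}
\le N_{\mathcal S}(\varepsilon)\le
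C\left(\kappa_{\mathcal S}\log\frac{D^2}\varepsilon+\frac{\sigma^2n\log(1+\kappa_{\mathcal S})}\varepsilon\right).
$$
*The upper bound is attained by multiples of $S_*$. If $\sigma=0$, then $\kappa_{\mathcal S}/9\le N_{\mathcal S}(D^2/4)\le14\kappa_{\mathcal S}$.*

The proof uses two lemmas. The first shows that sampling noise limits the total stepsize of a successful schedule, even though individual steps may increase the error.

**Lemma 4.** *Let an admissible schedule achieve (2). Let $z_0$ be uniform on the sphere of radius $D$, and put $P_t=\mathbf E[z_tz_t^T]$ and $r_t=\operatorname{Tr}P_t$. Then*
$$
\sum_{t<T}\operatorname{Tr}M_t\le3T,\qquad P_t\succeq\frac1{A_t}I,\quad\text{where}\quad A_t=\frac n{D^2}+\sum_{s<t}\frac1{r_s}.
$$

*Proof.* Suppose $P_t\succ0$. By (3), $P_{t+1}\succeq X\Gamma X^T$, where $X=[\,I-M_t,\ M_t\,]$ and $\Gamma=\operatorname{diag}(P_t,r_tI)$. For $Y=[\,I,\ bI\,]$, the matrix Cauchy–Schwarz inequality states that $X\Gamma X^T\succeq XY^T(Y\Gamma^{-1}Y^T)^{-1}YX^T$. Hence
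$$
P_{t+1}\succeq\big(I+(b-1)M_t\big)\big(P_t^{-1}+b^2I/r_t\big)^{-1}\big(I+(b-1)M_t\big).
$$
Taking $b=1$ gives $P_{t+1}^{-1}\preceq P_t^{-1}+I/r_t$, and the second claim follows by induction.

Now take $b=2$. Since $\log\det(I+4P_t/r_t)\le4$, we get
$$
\log\det P_{t+1}\ge\log\det P_t+2\log\det(I+M_t)-4 .
$$
Also $\det P_T\le(r_T/n)^n\le\det P_0$. Summing over $t$ yields $\sum_t\log\det(I+M_t)\le2T$. The first claim follows from $\log(1+\lambda)\ge\frac23\lambda$ on $[0,1]$. ∎

The second lemma shows that contraction requires a large total stepsize. The inequality behind it is of the same type as the union bound for products of projections (Gao, 2015).

**Lemma 5.** *Let $S_s,\dots,S_{t-1}\in\mathcal S$ be admissible. If $\|(I-M_{t-1})\cdots(I-M_s)\|\le1/2$, then $\sum_{i=s}^{t-1}\operatorname{Tr}M_i\ge\kappa_{\mathcal S}/3$.*

*Proof.* Let $\bar M=\sum_iM_i$. Fix a unit vector $w$, and set $w_s=w$, $w_{i+1}=(I-M_i)w_i$ and $q=\|w_t\|\le1/2$. Since $M_i^2\preceq M_i$, we have $w_i^TM_iw_i\le\|w_i\|^2-\|w_{i+1}\|^2$. By Cauchy–Schwarz,
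$$
1-q\le w^T(w-w_t)=\sum_iw^TM_iw_i\le\sqrt{w^T\bar Mw}\,\sqrt{1-q^2}.
$$
Therefore $w^T\bar Mw\ge(1-q)/(1+q)\ge1/3$. As $w$ was arbitrary, $3\sum_iS_i$ is feasible for (5). ∎

*Proof of Theorem 3.* The eigenvalues of $S_*H$ lie in $[1,\kappa_{\mathcal S}]$ and sum to $\kappa_{\mathcal S}$. The upper bounds thus follow from (7) and Lemma 2 with $\tau=1/6$.

Now let an admissible schedule achieve (2). By (4), $\|\Psi_0\|\le1/2$, so Lemmas 4 and 5 give $T\ge\kappa_{\mathcal S}/9$. Also $\sum_tv_t\ge\|I-\Psi_0\|_F\ge\sqrt n/2$, so (4) gives $T\ge\sigma^2n/(4\varepsilon)$.

For the remaining bound, cut the run into $J$ consecutive windows. Close a window as soon as its sum of $\operatorname{Tr}M_t$ reaches $\kappa_{\mathcal S}/3$, or when the run ends. By Lemma 4, $J\le J':=1+9T/\kappa_{\mathcal S}$.

Consider a window that starts at time $s$ and has length $\ell$. For $s\le t<s+\ell$, the product in Lemma 5 has norm greater than $1/2$. Hence $r_t\ge\lambda_{\min}(P_s)/4\ge1/(4A_s)$, which gives $A_{s+\ell}\le(1+4\ell)A_s$. Since $\varepsilon\ge r_T\ge n/A_T$, concavity of the logarithm yields
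$$
\log\frac{D^2}\varepsilon\le\log\frac{A_T}{A_0}\le J\log\Big(1+\frac{4T}J\Big)\le J'\log\Big(1+\frac{4T}{J'}\Big)\le\frac{18T}{\kappa_{\mathcal S}}\log(1+\kappa_{\mathcal S}).\qquad∎
$$

For diagonal $H$ we have $\kappa_{\mathcal S_n}=n$, whereas $\kappa_{\mathcal S_1}$ can be of order $n\kappa$. So coordinate-wise stepsizes can give a large gain. We show next that such gains are exceptional.

## 4 Hessians with a random eigenbasis

Let $H=U\Lambda U^T$, where $\Lambda=\operatorname{diag}(h_1,\dots,h_n)$ is arbitrary and $U$ is Haar distributed on $SO(n)$. By rescaling, we take $h_1=1$.

Let $\mathcal A$ be a fixed real matrix algebra of dimension $p$ that contains $I$, and let $\mathcal A_+$ be its cone of symmetric positive semidefinite elements. Diagonal matrices give $p=n$. Other examples are full block-diagonal matrices and one-sided Kronecker preconditioners $A\otimes I$. The schedule is chosen after $U$ is revealed.

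**Theorem 6.** *There is a universal constant $C_0$ such that the following holds. If $n^2\ge C_0\kappa^4(n+p)$, then with probability at least $1-Ce^{-c\sqrt n}$, simultaneously for all $\sigma,D$ and $\varepsilon$,*
$$
N_{\mathcal A_+}(\varepsilon)\ge c\,\frac{\sigma^2L(H)^2}\varepsilon,\qquad\qquad \kappa_{\mathcal S_n}\ge\frac{\operatorname{Tr}H}{8h_n}.
$$
*In particular, if $n\ge2C_0\kappa^4$, then with this probability*
$$
c\left(\frac{\operatorname{Tr}H}{h_n}+\frac{\sigma^2L(H)^2}\varepsilon\right)\le N_{\mathcal S_n}(\varepsilon)\le N_{\mathcal S_1}(\varepsilon)\le C\left(\frac{\operatorname{Tr}H}{h_n}\log\frac{D^2}\varepsilon+\frac{\sigma^2L(H)^2}\varepsilon\right).
$$

The two sides agree up to a universal constant when $\varepsilon=D^2/4$, and whenever the statistical term dominates the upper bound.

A coordinate-wise schedule has $nT$ free parameters, and $T$ is unbounded. A union bound over schedules is therefore unavailable. Instead we prove a property of single preconditioners that holds uniformly, and then build a potential function that turns it into a bound on products.

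### 4.1 Preconditioners preserve the order of scales

We work in the eigenbasis of $H$, where $M=\Lambda^{1/2}U^TSU\Lambda^{1/2}$. Let $R=(I+\omega M)^{-1}$, where either $\omega=1$ and $S\in\mathcal A_+$, or $\omega=\sqrt{-1}$ and $S\in\mathcal A$ is symmetric. The second case is needed only in Section 5. In both cases $\|R\|\le1$ and $\|I-R\|\le1$.

Let $X$ be antisymmetric and $Y=\Lambda^{1/2}X\Lambda^{-1/2}$. Differentiating along $Ue^{\theta X}$ at $\theta=0$ gives $\dot M=-MY^T-YM$, and therefore
$$
\dot R=RY(I-R)+(I-R)Y^TR. \tag{8}
$$
The right side is bounded independently of the size of $S$. This leads to the following lemma, proved in Appendix A.2.

**Lemma 7.** *Suppose $|f(R)-f(R')|\le\min\{\|R-R'\|,\ \|R-R'\|_F/\sqrt\nu\}$ for all matrices $R,R'$ of the above form. Then for $0<\delta\le1$,*
$$
\mathbf P\Big(\sup_S|f(R)-\mathbf Ef(R)|>3\delta\Big)\le2(9\kappa/\delta)^{2p}\exp(-cn\nu\delta^2/\kappa).
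$$

Let $E_j$ be the coordinate projection onto band $j$ of $H$, which has size $\nu_j$. Call the band *large* if
$$
\nu_j\ge\nu_*:=C_1\kappa^3\log(2\kappa)(1+p/n),
$$
where $C_1$ is a sufficiently large universal constant. For $M\succeq0$ and $\lambda>0$, define
$$
\alpha_j(\lambda)=\frac1{\nu_j}\operatorname{Tr}\big[E_j(I+M/\lambda)^{-1}\big]\in(0,1].
$$
This is a smoothed version of the fraction of band $j$ on which $M$ is smaller than $\lambda$. The next lemma says that $M$ cannot be small on a band of high curvature while it is large on a band of much lower curvature.

**Lemma 8.** *Under the hypothesis of Theorem 6, with probability at least $1-e^{-n}$,*
$$
\alpha_j(\lambda)\big(1-\alpha_l(\lambda)\big)\le16\cdot2^{j-l} \tag{9}
$$
*for all $S\in\mathcal A_+$, all $\lambda>0$ and all large bands $j<l$.*

*Proof.* Since $\mathcal A_+$ is a cone, we may take $\lambda=1$. We use the invariance identity that underlies subordination for random matrices (Pastur and Vasilchuk, 2000).

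Fix $S$, an index $a$ in band $j$ and an index $b$ in band $l$. In (8), take $\omega=1$ and let $X$ have entries $X_{ab}=1$ and $X_{ba}=-1$, with all others zero. By invariance of Haar measure, $\mathbf E\dot R_{ab}=0$. Written out, this is
$$
\mathbf E\big[h_aR_{aa}(1-R_{bb})-h_bR_{bb}(1-R_{aa})-(h_a-h_b)R_{ab}^2\big]=0 .
$$
Hence $\mathbf E[R_{aa}(1-R_{bb})]\le h_b/h_a+\mathbf E[R_{ab}^2]$. Average over $a$ and $b$, using $\sum_bR_{ab}^2\le1$, to get
$$
\mathbf E[\alpha_j(1-\alpha_l)]\le2^{1+j-l}+1/\nu_l\le2^{1+j-l}+1/\kappa .
$$

Apply Lemma 7 with $\delta=1/\kappa$ to each of the at most $n$ large bands. For large $C_1$, with probability at least $1-e^{-n}$, all of them satisfy $\sup_S|\alpha_j-\mathbf E\alpha_j|\le3/\kappa$. Since $e^{-n}\le1/\kappa$, this also gives $|\operatorname{Cov}(\alpha_j,\alpha_l)|\le4/\kappa$. On the good event we therefore have
$$
\alpha_j(1-\alpha_l)\le\mathbf E\alpha_j\,(1-\mathbf E\alpha_l)+6/\kappa\le2^{1+j-l}+11/\kappa .
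$$
Both bands are nonempty, so $1/\kappa\le2^{j-l}$. ∎

### 4.2 A potential function

In this subsection, sums and maxima range over the large bands. We smooth the band sizes and define a potential by
$$
\bar\nu_j=\max_l\,\nu_l2^{-|j-l|},\qquad V(\Psi)=\sum_j\frac{\|E_j\Psi\|_F^2}{\sqrt{\bar\nu_j}} .
$$
Then $\nu_j\le\bar\nu_j\le2^{|j-l|}\bar\nu_l$ and $\sum_j\sqrt{\bar\nu_j}\le6\sum_j\sqrt{\nu_j}$. By Cauchy–Schwarz,
$$
V(I)\ge\frac{\big(\sum_j\sqrt{\nu_j}\big)^2}{\sum_j\sqrt{\bar\nu_j}}\ge\frac16\sum_j\sqrt{\nu_j}. \tag{10}
$$
The next lemma shows, in effect, that one step can make efficient progress on only a bounded number of bands.

**Lemma 9.** *Suppose $M\succeq0$ satisfies (9) for all $\lambda>0$, and $\|\Psi\|\le1$. Then*
$$
V(\Psi)-V\big((I-M)\Psi\big)\le C\|M\Psi\|_F .
$$

*Proof.* Let $v=\|M\Psi\|_F$, which we may assume is positive. Put $q_j=\langle E_j\Psi,E_jM\Psi\rangle$. Expanding the squares shows that the left side is at most $2\sum_jq_j/\sqrt{\bar\nu_j}$.

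Fix $\lambda>0$ and let $R=(I+M/\lambda)^{-1}$. Since $0\preceq R\preceq I$,
$$
\|E_jR\|_F^2\le\nu_j\alpha_j(\lambda),\qquad \|E_j(I-R)\|_F^2\le\nu_j\big(1-\alpha_j(\lambda)\big).
$$
Insert $\Psi=R\Psi+RM\Psi/\lambda$ in the first factor of $q_j$. Alternatively, insert $M\Psi=(I-R)(\lambda\Psi+M\Psi)$ in the second. These give, respectively,
$$
q_j\le v\Big(\sqrt{\nu_j\alpha_j(\lambda)}+\frac v\lambda\Big),\qquad
q_j\le\big(\lambda\sqrt{\nu_j}+v\big)\sqrt{\nu_j\big(1-\alpha_j(\lambda)\big)} . \tag{11}
$$

Set $\lambda_j=v/\sqrt{\bar\nu_j}$, $a_j=\alpha_j(\lambda_j)$ and $\mu_j=\min\{a_j,1-a_j\}$. The definition of $\alpha_j$ implies $\alpha_j(s\lambda)\le\max\{1,s\}\,\alpha_j(\lambda)$. Use the first bound in (11) at $\lambda=\lambda_ja_j^{-1/3}$ and the second at $\lambda=\lambda_j$. We obtain
$$
\frac{q_j}{\sqrt{\bar\nu_j}}\le2v\min\big\{a_j^{1/3},(1-a_j)^{1/2}\big\}\le2v\,\mu_j^{1/3}.
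$$

For $j<l$ we have $\lambda_j/\lambda_l\le2^{(l-j)/2}$. Hence, by (9),
$$
\mu_j\mu_l\le a_j(1-a_l)\le2^{(l-j)/2}\alpha_j(\lambda_l)\big(1-\alpha_l(\lambda_l)\big)\le16\cdot2^{-(l-j)/2}.
$$
If $l_0$ maximizes $\mu_l$, it follows that $\mu_j\le4\cdot2^{-|j-l_0|/4}$ for every $j$. Thus $\sum_j\mu_j^{1/3}\le C$. ∎

*Proof of Theorem 6.* Work on the event of Lemma 8, and let an admissible schedule in $\mathcal A_+$ achieve (2). Every $\Psi_t$ is a contraction, and (4) gives $V(\Psi_0)\le V(I)/4$. Summing Lemma 9 over $t$ and using (4) again,
$$
\tfrac34\,\sigma V(I)\le C\sigma\sum_tv_t\le C\sqrt{T\varepsilon}.
$$

There are at most $1+\log_2\kappa$ nonempty bands. Those that are not large contribute at most $(1+\log_2\kappa)\sqrt{\nu_*}$ to the sum of all $\sqrt{\nu_j}$. This is at most $\sqrt n/2$ for large $C_0$, while the full sum is at least $\sqrt n$. So (7) and (10) give $V(I)\ge L(H)/24$, which proves the first inequality.

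For the second, we use concentration on the unit sphere: a $1$-Lipschitz function deviates from its mean by more than $s$ with probability at most $2e^{-cns^2}$ (Meckes, 2019).

Each $H_{ii}$ is a $2$-Lipschitz function of a uniform unit vector, with mean $\operatorname{Tr}H/n\ge1/\kappa\ge n^{-1/4}$. The last column $u$ of $U$ is uniform, and $\|u\|_1/\sqrt n$ is $1$-Lipschitz with mean at least $\sqrt{2/\pi}$. Thus, with probability at least $1-Ce^{-c\sqrt n}$,
$$
\min_iH_{ii}\ge\frac{\operatorname{Tr}H}{2n},\qquad \|u\|_1\ge\frac{\sqrt n}2 .
$$
Choose $w_i=\pm\sqrt{H_{ii}}$ with $w_iu_i\ge0$. Every diagonal $S\succeq H^{-1}$ then satisfies
$$
\operatorname{Tr}(SH)=w^TSw\ge w^TH^{-1}w\ge\frac{(w^Tu)^2}{h_n}\ge\frac{\operatorname{Tr}H}{8h_n}.
$$
The final claim follows from these two inequalities, Theorem 3, and Lemma 2 with $S=I$. ∎

## 5 Sharp constants and signed stepsizes

The stepsizes in (1) can be negative, and long steps are known to help in deterministic optimization. In this section, we allow both. Let $N^\pm_{\mathcal A}(\varepsilon)$ be the sample complexity over all schedules of symmetric matrices in $\mathcal A$, admissible or not.

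**Theorem 10.** *Let $\sigma>0$.*

*(a) Fix $\kappa\ge3$. Let $H$ have a Haar eigenbasis and eigenvalues $h_i=\kappa^{-(i-1)/(n-1)}$. Let $n\to\infty$ with $p=o(n^2)$. With probability tending to one,*
$$
\frac{\log\kappa}4-o(1)\le\liminf_{\varepsilon\to0}\frac{\varepsilon N^\pm_{\mathcal A}(\varepsilon)}{\sigma^2n}\le\limsup_{\varepsilon\to0}\frac{\varepsilon N_{\mathcal S_1}(\varepsilon)}{\sigma^2n}\le\frac{\log\kappa}4+C .
$$

*(b) For any $n$, let $H_{ij}=1/(1-y_iy_j)$ with distinct $y_i\in[-\frac12,\frac12]$. For all sufficiently small $\varepsilon$,*
$$
c\,\sigma^2n^2/\varepsilon\le N_{\mathcal S_n}(\varepsilon)\le N_{\mathcal S_1}(\varepsilon)\le C\sigma^2n^2/\varepsilon .
$$

Iterate averaging asymptotically needs $\sigma^2n/\varepsilon$ samples. So in (b), the best coordinate-wise schedule loses a factor of order $n$.

With signed stepsizes, $\Psi_t$ need not be a contraction. The following lemma uses a potential that depends only on its singular values. Let $\varphi(x)=\frac12xe^{-2x}$ for $x>0$, and $\varphi(x)=0$ otherwise.

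**Lemma 11.** *Consider a family of symmetric matrices $S$, closed under positive scaling, on which $\operatorname{Tr}\varphi(M)\le\beta/4$. Its sample complexity $N(\varepsilon)$, without the admissibility constraint, satisfies*
$$
\liminf_{\varepsilon\to0}\ \varepsilon N(\varepsilon)/\sigma^2\ge n^2/(4\beta).
$$

*Proof.* Define
$$
g(q)=\begin{cases}q(2-\log q)/8,&0\le q\le1,\\ (2+\log q)/8,&q>1,\end{cases}
\qquad
\psi(q)=2qg'(q)=\begin{cases}q(1-\log q)/4,&0\le q\le1,\\ 1/4,&q>1.\end{cases}
$$
Let $Q=\Psi\Psi^T$ and $W(\Psi)=\operatorname{Tr}g(Q)$.

The even function $s\mapsto g(s^2)$ is continuously differentiable, and its second derivative is at least $-1/4$ away from zero. The sum of an even, convex, differentiable function over the singular values of a matrix is convex and differentiable (Lewis, 1995). Hence $W(\Psi)+\|\Psi\|_F^2/8$ is convex. With $v=\|M\Psi\|_F$, the gradient inequality gives
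$$
W(\Psi)-W\big((I-M)\Psi\big)\le\operatorname{Tr}\big(\psi(Q)M\big)+v^2/8 .
$$

Next, $\sup_{q\ge0}\,(2\psi(q)x-qx^2)=\varphi(x)$. The supremum is attained at $q=e^{-2x}$ if $x>0$, and at $q=0$ otherwise. Expanding in eigenbases of $M$ and $Q$, we obtain for every $s>0$
$$
2s\operatorname{Tr}\big(\psi(Q)M\big)-s^2v^2\le\operatorname{Tr}\varphi(sM)\le\beta/4 .
$$
Optimizing over $s$ gives $\operatorname{Tr}(\psi(Q)M)\le\sqrt\beta\,v/2$. Summing over $t$ and using (4),
$$
\frac n4-n\,g\Big(\frac\varepsilon{D^2}\Big)\le\frac{\sqrt{\beta T\varepsilon}}{2\sigma}+\frac\varepsilon{8\sigma^2}.
$$
Letting $\varepsilon\to0$ completes the proof. ∎

*Proof of Theorem 10.* (a) We bound the expected eigenvalue density of $M$ by a rank-one comparison, in the spirit of Wegner (1981). Let $q=\kappa^{1/(n-1)}$ and fix a symmetric $S$. For $x>0$, let $\mathcal N_H(x)$ count the eigenvalues of $M$ above $x$. By Sylvester's law of inertia, it equals the number of positive eigenvalues of $S-xH^{-1}$.

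Obtain $H'$ from $qH$ by replacing its top eigenvalue with $1/\kappa$. Then $H'$ has the same law as $H$, and the inverses of $H'$ and $qH$ differ by rank one. Therefore
$$
\mathcal N_H(x/q)=\mathcal N_{qH}(x)\le\mathcal N_{H'}(x)+1 .
$$
So each interval $(x/q,x]$ contains at most one eigenvalue of $M$ in expectation. Since $\varphi$ is unimodal and bounded by $1$,
$$
\mathbf E\operatorname{Tr}\varphi(M)\le\frac1{\log q}\int_0^\infty\varphi(x)\frac{dx}x+1=\frac{n-1}{4\log\kappa}+1 .
$$

The function $\varphi(x)$ is a Lipschitz function of $(1+\sqrt{-1}\,x)^{-1}$. By the Hoffman–Wielandt inequality for normal matrices, $f=c\operatorname{Tr}\varphi(M)/n$ meets the hypothesis of Lemma 7 with $\omega=\sqrt{-1}$ and $\nu=n$. Let $\delta\to0$ slowly enough. Since $p=o(n^2)$, with probability tending to one,
$$
\sup_S\operatorname{Tr}\varphi(M)\le\frac n{4\log\kappa}+o(n).
$$
Lemma 11 now gives the lower bound.

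For the upper bound, Lemma 2 with arbitrarily small $\tau$ gives $\limsup\varepsilon N_{\mathcal S_1}(\varepsilon)/\sigma^2\le L(H)^2$. By dominated convergence,
$$
\frac{L(H)}{\sqrt n}\to\frac1{\sqrt{\log\kappa}}\int_0^\infty\Big(\int_{1/\kappa}^1he^{-2uh}\,dh\Big)^{1/2}du .
$$
The inner integral is at most $\min\{1/2,\ (1+2u/\kappa)e^{-2u/\kappa}/(4u^2)\}$. Splitting at $u=1$ and $u=\kappa$ bounds the outer integral by $\frac12\log\kappa+C$, which proves the claim.

(b) Let $Y=\operatorname{diag}(y_i)$. The matrix $H=\sum_{j\ge0}Y^j\mathbf 1\mathbf 1^TY^j$ is positive definite because the $y_i$ are distinct. We use the displacement-rank argument for eigenvalue decay (see Beckermann and Townsend, 2017).

For diagonal $S\succeq0$, the matrix $A=S^{1/2}HS^{1/2}$ has the same eigenvalues as $M$. Since $S$ commutes with $Y$, the matrix $A-YAY$ has rank at most one. Thus
$$
\lambda_{i+1}(A)\le\lambda_i(YAY)\le\lambda_i(A)/4 .
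$$
It follows that $\operatorname{Tr}\varphi(M)\le C$, and Lemma 11 gives the lower bound. The upper bound follows from Lemma 2 and $L(H)\le n$. ∎

## 6 Conclusion

For Gaussian least squares, a single semidefinite program measures, up to a logarithm, what a block partition offers to admissible schedules. Its solution is a BCOS stepsize averaged over the distribution given by the dual program. In this sense, the one-step derivation of Jiang and Xiao leads to a rule that is nearly optimal over a whole run.

The gain over scalar stepsizes depends on the basis. For a random eigenbasis in high dimension, no admissible coordinate-wise schedule improves the initial phase or the statistical error by more than a constant.

We have not closed the logarithmic gap in Theorem 3 for general $H$, nor optimized the dimension requirement in Theorem 6. We also do not know whether the agreement of leading constants in Theorem 10(a) extends to every spectrum.

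## Appendix A

### A.1 Proof of Lemma 2

Rescale $S$ so that $M=H^{1/2}SH^{1/2}$ has trace $\tau$. Its smallest eigenvalue is then $\mu=\tau/\chi$. Take $M_t=\eta_tM$ with $\eta_t\in[0,1]$, and put $r_t=\mathbf E\|z_t\|^2$ and
$$
\pi_{s,t}=\prod_{s\le i<t}(1-\eta_i\mu),\qquad k_{s,t}=\eta_s^2\operatorname{Tr}\Big[M^2\prod_{s<i<t}(I-\eta_iM)^2\Big].
$$
By (3), and by telescoping,
$$
r_t\le\pi_{0,t}D^2+\sum_{s<t}k_{s,t}(\sigma^2+2r_s),\qquad
\sum_{s<t}\frac{k_{s,t}}{\pi_{s+1,t}}\le\sum_{s<t}\operatorname{Tr}\Big[\eta_sM^2\prod_{s<i<t}(I-\eta_iM)\Big]\le\tau .
$$
Since $4\tau/(1-\mu)\le1$, induction on $t$ gives
$$
r_t\le2\pi_{0,t}D^2+\frac{\sigma^2}{1-2\tau}\sum_{s<t}k_{s,t}\le2\pi_{0,t}D^2+\frac{\tau\sigma^2}{1-2\tau}. \tag{12}
$$
Taking $\eta_t=1$ proves the claim for $\sigma=0$.

In general, let $L=L(M)=L(SH)$ and $b=e^\tau L/((1-\tau)T)$. Going backward from $s=T-1$, define
$$
u_s=\sum_{s<i<T}\eta_i,\qquad \eta_s=\min\big\{1,\ b/\sqrt{K_M(u_s)}\big\}.
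$$
Then $k_{s,T}\le\eta_s^2K_M(u_s)\le b^2$.

If $\eta_s<1$, then $\|M\|\le\tau$ implies $\int_{u_s}^{u_s+\eta_s}\sqrt{K_M}\ge e^{-\tau}b$. These intervals are disjoint, so there are at most $(1-\tau)T$ such steps. Hence $\pi_{0,T}\le e^{-\mu\tau T}$. Substitute both bounds in (12), and use $e^{2\tau}/((1-2\tau)(1-\tau)^2)\le1+13\tau$ for $\tau\le1/6$. ∎

### A.2 Proof of Lemma 7

A function on $SO(n)$ that is $1$-Lipschitz for the Frobenius geodesic distance deviates from its mean by more than $s$ with probability at most $2e^{-cns^2}$ (Meckes, 2019). By (8), $\|\dot R\|_F\le2\sqrt\kappa\,\|X\|_F$. For fixed $S$, we therefore have
$$
\mathbf P\big(|f(R)-\mathbf Ef(R)|>\delta\big)\le2\exp(-cn\nu\delta^2/\kappa).
$$

To make this uniform, parametrize $S$ by $G=(I+\omega S)^{-1}$. This matrix is a polynomial in $S$. So it lies in the operator-norm unit ball of a fixed space of real dimension at most $2p$.

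Take two matrices $S,S'$ and the same $U$. In the original basis, the resolvent identity gives
$$
R-R'=\big[RH^{1/2}+(I-R)H^{-1/2}\big]\,(G-G')\,\big[H^{1/2}R'+H^{-1/2}(I-R')\big].
$$
Since $h_1=1$, it follows that $\|R-R'\|\le4\kappa\|G-G'\|$.

The set of possible $G$ has a $\delta/(4\kappa)$-net, independent of $U$, with at most $(9\kappa/\delta)^{2p}$ points. Moving to the nearest net point changes each of $f(R)$ and $\mathbf Ef(R)$ by at most $\delta$. A union bound over the net completes the proof. ∎
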